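\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\post}{\theta^*_{\mathrm{post}}}
\newcommand{\pre}{\theta^*_{\mathrm{pre}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Temperature Matching:\\ A Short Proof of the Risk Theorem via Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning a language model on few examples can be regularized by tying its tempered predictions to those of the pre-trained model. The main theorem of Daras, Papachristou, Klivans, Torralba and Daskalakis quantifies the benefit in a log-linear model. It gives the mean squared error up to $O(n^{-3/2})$, and shows that generically some temperature $T\ne1$ improves on maximum likelihood, on the pre-trained model and on knowledge distillation. We give a short, self-contained proof of the entire theorem. One convexity inequality shows that, on every sample, the estimation error equals the solution of a linear equation up to a quadratic remainder. The risk formula is the exact second moment of this solution, and the comparison of temperatures comes from differentiating the same equation. The proof needs no population minimizer, implicit function theorem, matrix concentration or limit theorem. Its only probabilistic estimate is the fourth moment of a bounded average.
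\end{abstract}

\section{Introduction}

Supervised fine-tuning (SFT) adapts a large model to a small dataset, so the fitted parameters can have high variance. The pre-trained model has no such variance, but it is biased. \citet{daras2026} trade one error against the other with \emph{Ambient SFT}, which adds to the cross-entropy a \emph{Temperature Matching} penalty: the KL divergence from the pre-trained teacher to the student, both taken at temperature $T$. Their main theorem (Theorem~3.2 of that paper) computes the resulting risk for a log-linear model and shows that the extra freedom in $T$ generically lowers it.

Their proof, the only earlier one we know of, passes through the minimizer of the population objective. It locates that point with the implicit function theorem, expands the estimator around it on an event controlled by the matrix Chernoff bound, and then transfers the Hessian and the score covariance back to the target. Since the final formula mentions only the target, it is natural to ask whether these intermediate steps are needed.

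Suppose for a moment that the objective were quadratic, with a non-random Hessian and no constraint. The estimation error would then solve a linear equation, and the risk formula would simply be its second moment. The actual objective is not quadratic, its Hessian can be singular, and its minimizer can lie on the boundary of the parameter set. We show that a single inequality deals with all three difficulties. This note contributes the following.

\begin{itemize}
\item A deterministic lemma, proved in a few lines, that linearizes a constrained convex minimizer without distinguishing good samples from bad ones (Lemma~\ref{lem:linear}).
\item A proof of the full theorem from this lemma and one linear equation (Theorem~\ref{thm:main}). At no extra cost, the remainder is bounded for every sample size and every teacher, and the bound stays uniform as $T\to\infty$ and as the weight of the penalty tends to zero.
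\end{itemize}

\section{Background}
\label{sec:background}

\noindent\textbf{Notation.}
Parameters are $d\times m$ matrices, which we treat as vectors with the Frobenius inner product. We write $\|\cdot\|$ for the Euclidean or Frobenius norm of a vector, matrix or operator. The Kronecker product $\Sigma\otimes\psi\psi^\top$ is the operator $v\mapsto\Sigma v\psi\psi^\top$.

\head{A log-linear model.}
The setting is that of \citet{daras2026}. Tokens $y$ in a finite vocabulary $V$ have embeddings $\phi(y)\in\R^d$. In a context with feature vector $\psi\in\R^m$, the model with parameter $\theta$ predicts
\[
p_\theta(y\mid\psi)=\exp\big(\phi(y)^\top\theta\psi-\Lambda(\theta\psi)\big),
\qquad \Lambda(\eta)=\log\sum_{y\in V}e^{\phi(y)^\top\eta}.
\]
The derivatives $\mu=\nabla\Lambda$, $\Sigma=\nabla^2\Lambda$ and $\nabla^3\Lambda$ are the mean, the covariance and the third central moment of $\phi(y)$. Hence all three are bounded, $\Lambda$ is convex, and
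\begin{equation}
\mu(\eta+\delta)=\mu(\eta)+\Sigma(\eta)\delta+O(\|\delta\|^2)\qquad\text{uniformly in }\eta,\delta\in\R^d.
\label{eq:taylor}
\end{equation}
We observe i.i.d.\ pairs $(\psi_t,x_t)$, $t=1,\dots,n$, with $\psi_t$ bounded and $x_t\sim p_{\post}(\cdot\mid\psi_t)$. We call $\post$ the \emph{target}. We are also given a non-random \emph{teacher} $\pre$, whose gap to the target is $B=\post-\pre$.

\head{The objective.}
For a weight $\lambda\ge0$ and a temperature $T>0$, Ambient SFT minimizes the convex function
\[
\widehat J_{\lambda,T}(\theta)=\frac1n\sum_{t=1}^n\Big[\Lambda(\theta\psi_t)-\phi(x_t)^\top\theta\psi_t\Big]
+\frac\lambda n\sum_{t=1}^n\Big[\Lambda\big(\tfrac{\theta\psi_t}{T}\big)-\mu\big(\tfrac{\pre\psi_t}{T}\big)^{\!\top}\tfrac{\theta\psi_t}{T}\Big].
\]
Its expected Hessian at the target is $F+\lambda H_T$, where
\[
H_T=\frac1{T^2}\,\E\Big[\Sigma\big(\tfrac{\post\psi}{T}\big)\otimes\psi\psi^\top\Big],\qquad F=H_1 .
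\]
Because $\psi$ is bounded, $H_T$ is smooth in $T$. We put $D=\partial_TH_T|_{T=1}$.

\head{Regularity conditions.}
Following \citet{daras2026}, we require that $G=\E[\psi\psi^\top]\succ0$ and that the vectors $\phi(y)-\phi(y')$ span $\R^d$. Then every $H_T$, including $F$, is positive definite. Indeed, if $\langle v,H_Tv\rangle=0$, then almost surely $\phi(y)^\top v\psi$ is constant in $y$, so $v\psi=0$; this gives $vG=0$ and $v=0$.

The estimator $\widehat\theta_{\lambda,T}$ is any minimizer of $\widehat J_{\lambda,T}$ over a fixed ball $\mathcal B_R=\{\|\theta\|_{\mathrm{op}}\le R\}$ that contains the teacher and the target. The target is interior, at distance $r>0$ from the boundary. The original paper words this last condition as interiority of ``the minimizer''; Remark~\ref{rem:interior} treats the other ways of reading it.

\section{Method and Theoretical Results}

\noindent\textbf{Problem setting.}
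We want the second moment of the error $h=\widehat\theta_{\lambda,T}-\post$, and we want to know how its leading term depends on $(\lambda,T)$.

\subsection{The linearized error}
\label{sec:u}

The average score at the target is
\[
S=\frac1n\sum_{t=1}^n\big(\phi(x_t)-\mu(\post\psi_t)\big)\psi_t^\top .
\]
Given $\psi_t$, the embedding $\phi(x_t)$ has mean $\mu(\post\psi_t)$ and covariance $\Sigma(\post\psi_t)$. Therefore $\E S=0$ and $\Cov S=F/n$. Define the \emph{linearized error} $u$ by the equation
\begin{equation}
(F+\lambda H_T)\,u=S-\lambda H_TB .
\label{eq:u}
\end{equation}
Its second moment is the squared norm of its mean plus the trace of its covariance:
\begin{equation}
\rho(\lambda,T):=\E\|u\|^2=\lambda^2\big\|(F+\lambda H_T)^{-1}H_TB\big\|^2+\frac1n\tr\big((F+\lambda H_T)^{-1}F(F+\lambda H_T)^{-1}\big).
\label{eq:rho}
\end{equation}
This is exactly the function $\rho$ of \citet{daras2026}. The three baselines can be read off from Eq.~\eqref{eq:u}.

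\head{Extreme case 1: maximum likelihood.}
At $\lambda=0$ the solution is $z:=F^{-1}S$, which has mean $0$ and covariance $F^{-1}/n$. Thus $\rho(0,T)=a:=\tr(F^{-1})/n$.

\head{Extreme case 2: the frozen teacher.}
As $\lambda\to\infty$, the vector $u+B=(F+\lambda H_T)^{-1}(S+FB)$ tends to $0$ uniformly over samples. Thus $\rho(\lambda,T)\to\|B\|^2$.

\head{Extreme case 3: knowledge distillation.}
At $T=1$ we have $H_1=F$, so
\begin{equation}
u=\frac{z-\lambda B}{1+\lambda},\qquad \rho(\lambda,1)=\frac{a+\lambda^2\|B\|^2}{(1+\lambda)^2}.
\label{eq:kd}
\end{equation}

\head{Clarification and Related Work.}
The theorem below is due to \citet{daras2026}. So is the plan for its strict part, which is to optimize $\lambda$ at $T=1$ and then recognize a quadratic form in the $T$-derivative; there we only shorten the calculation. What we replace is the proof of the expansion, which is the larger part of their argument. Section~\ref{sec:related} credits the classical ideas behind the replacement.

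\subsection{Theoretical Analysis}

We first state the deterministic fact that ties $h$ to $u$, and then the theorem. Both are proved in Appendix~\ref{app:theory}.

\subsubsection{Convexity as a linearization mechanism}

If the gradient of a convex function is nearly affine, then its minimizer is near the zero of the affine map. In the following form of this principle, $\eps$ need not be small, $f$ need not be strictly convex, and $h$ may lie on the boundary.

\begin{lemma}[Linearizing a convex minimizer]
\label{lem:linear}
Let $r,\kappa,L>0$. Let $h$ minimize a differentiable convex function $f:\R^p\to\R$ over a convex set $\Omega$ with $\{\|v\|\le r\}\subseteq\Omega\subseteq\{\|v\|\le L\}$. Suppose that a symmetric matrix $K\succeq\kappa I$, a vector $u$ and a number $\eps\in[0,L]$ satisfy $\|Ku\|\le L\eps$ and
\begin{equation}
\|\nabla f(v)-K(v-u)\|\le L\big(\|v\|^2+\eps^2\big)\qquad\text{for all }v\in\Omega .
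\label{eq:affine}
\end{equation}
Then $\|h\|\le C\eps$ and $\|h-u\|\le C\eps^2$, where $C$ depends only on $r,\kappa,L$.
\end{lemma}

\subsubsection{Ambient SFT under the log-linear model}

\begin{theorem}[Risk expansion and generic improvement; \citealp{daras2026}]
\label{thm:main}
In the setting of Section~\ref{sec:background}, the function $\rho$ of Eq.~\eqref{eq:rho} has the following properties.
\begin{enumerate}
\item[(a)] \textbf{Expansion.} Fix $\lambda_1<\infty$ and $T_0>0$. For all $n\ge1$, $0\le\lambda\le\lambda_1$ and $T\ge T_0$,
\[
\Big|\,\E\big\|\widehat\theta_{\lambda,T}-\post\big\|^2-\rho(\lambda,T)\Big|\le C\big(n^{-3/2}+\|B\|^3\big).
\]
Here $C$ depends only on $d,m,R,r,\lambda_1,T_0$, the bounds on $\phi$ and $\psi$, and a positive lower bound $\kappa$ on the eigenvalues of $F$. In particular, if $\|B\|=O(n^{-1/2})$, then the risk is $\rho(\lambda,T)+O(n^{-3/2})$, uniformly in this range.

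\item[(b)] \textbf{Comparison with the extremes.} For every $B$,
\begin{equation}
\inf_{\substack{0<\lambda<\infty\\ 0<T<\infty,\ T\ne1}}\rho(\lambda,T)\ \le\ \min\Big\{\frac{\tr(F^{-1})}{n},\ \|B\|^2,\ \inf_{\lambda>0}\rho(\lambda,1)\Big\}.
\label{eq:compare}
\end{equation}
The first two entries are $\rho(0,T)$ and $\lim_{\lambda\to\infty}\rho(\lambda,T)$. The third is attained whenever $B\ne0$.

\item[(c)] \textbf{Strictness.} Suppose that $D$ is not a multiple of $F$. Then there is a closed Lebesgue-null cone $Z$, depending only on $F$ and $D$, such that the inequality \eqref{eq:compare} is strict for every $B\notin Z$.
\end{enumerate}
\end{theorem}

The hypothesis of (c) is the non-degeneracy condition (A2) of the original paper, and the cone we obtain is the same as theirs.

\section{Related Work}
\label{sec:related}

Matching tempered predictions goes back to knowledge distillation \citep{hinton2015}. Proving that a shrinkage parameter helps by showing that the risk has a nonzero derivative is the method of \citet{hoerl1970} for ridge regression. More recently, \citet{dang2026} proved that optimally mixed self-distillation strictly improves a ridge teacher wherever the ridge risk is nonstationary. In ridge regression the estimator is linear in the responses, so no analogue of part (a) is needed.

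Approximating an estimator by a Newton step taken with the expected Hessian is classical. \citet{bellec2019} develop this idea for penalized estimators and use it to transfer risk formulas, with high probability. \citet{zhang2013} bound mean squared errors for convex losses on a compact set with an interior optimum, as here. The closest statement to Lemma~\ref{lem:linear} that we know is the deterministic inequality of \citet[Theorem~2.2]{kuchibhotla2018}, obtained by a fixed-point argument. It requires an invertible sample Hessian and a small Newton step, so in our problem the samples that violate these conditions would need separate treatment.

The use of convexity to shorten such arguments is also well established \citep{niemiro1992,hjort1993}. Testing the objective at a point between the estimator and the target is a device of \citet{vandegeer2008}, used in gradient form by \citet{fan2018}. The first step in the proof of Lemma~\ref{lem:linear} is the standard bound on a normal vector to a convex set that contains a ball. We claim none of these devices. Our observation is that, with a fixed fraction of the segment, they combine into one inequality that controls both the error and the effect of the constraint on every sample. No result from these papers is used in our proof. Table~\ref{tab:compare} in Appendix~\ref{app:compare} compares it with the original step by step.

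\section{Conclusion and Future Work}

The risk theorem for Ambient SFT reduces to the linear equation \eqref{eq:u}. Convexity shows that its solution tracks the estimator, its second moment is $\rho$, and its derivative in $T$ gives the generic improvement. As in the original theorem, the constants depend on the dimension. It would be useful to have a version in which the number of parameters grows with $n$.

\subsection*{AI Use Statement}
This note, including its proofs, was written by an AI model.

\appendix

\section{Comparison with the Prior Proof}
\label{app:compare}

\begin{table}[h]
\centering
\small
\caption{The steps of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.21\linewidth}>{\raggedright\arraybackslash}p{0.42\linewidth}>{\raggedright\arraybackslash}p{0.29\linewidth}@{}}
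\toprule
\textbf{Step} & \textbf{\citet{daras2026}} & \textbf{This note}\\
\midrule
Center of expansion & Population minimizer & Target\\
Bias & Separate lemma, by the implicit function theorem & Mean of $u$\\
Variance & Sandwich formula at the population minimizer, then perturbed to the target & Covariance of $u$\\
Curvature & Strong convexity on the whole ball, by the matrix Chernoff bound & $F\succ0$ and convexity\\
Degenerate samples & Bounded separately & No case distinction\\
Remainder & Fourth moments & Fourth moments\\
Derivative in $T$ & Gradient of $\rho$ in the penalty matrix & Derivative of Eq.~\eqref{eq:u}\\
The cone is null & Entrywise calculation in an eigenbasis of $F$ & Evaluation at one eigenvector\\
\bottomrule
\end{tabular}
\end{table}

\section{Theory}
\label{app:theory}

In each proof, $C$ and the constants in $O(\cdot)$ may change from line to line and depend only on the quantities allowed in the statement.

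\subsection{Proof of Lemma~\ref{lem:linear}}

\begin{proof}
Optimality gives $\langle\nabla f(h),v-h\rangle\ge0$ for all $v\in\Omega$. Minimizing the left side over $\|v\|\le r$, we get
\begin{equation}
r\|\nabla f(h)\|+\langle\nabla f(h),h\rangle\le0 .
\label{eq:opt}
\end{equation}
Put $s=\min\{1,\kappa/(2L^2)\}$, so that $sh\in\Omega$ and $Ls\|h\|\le\kappa/2$. By convexity, $t\mapsto\langle\nabla f(th),h\rangle$ is nondecreasing. Together with Eq.~\eqref{eq:affine} at $v=sh$, this gives
\begin{align*}
\langle\nabla f(h),h\rangle\ \ge\ \langle\nabla f(sh),h\rangle
&\ \ge\ s\kappa\|h\|^2-L\eps\|h\|-L\big(s^2\|h\|^2+\eps^2\big)\|h\|\\
&\ \ge\ \tfrac12s\kappa\|h\|^2-(L+L^2)\,\eps\|h\| .
\end{align*}
Substituting in Eq.~\eqref{eq:opt}, we obtain
\[
\boxed{\ r\|\nabla f(h)\|+\tfrac12s\kappa\|h\|^2\le(L+L^2)\,\eps\|h\| .\ }
\]
The second term on the left yields $\|h\|\le C\eps$, and then the first yields $\|\nabla f(h)\|\le C\eps^2$. Finally, Eq.~\eqref{eq:affine} at $v=h$ gives
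\[
\kappa\|h-u\|\le\|K(h-u)\|\le\|\nabla f(h)\|+L\big(\|h\|^2+\eps^2\big)\le C\eps^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{(a) The expansion.}
Let $\widehat F$ and $\widehat H_T$ be $F$ and $H_T$ with the expectation replaced by the average over $\psi_1,\dots,\psi_n$. Set
\begin{gather*}
f(v)=\widehat J_{\lambda,T}(\post+v),\qquad \Omega=\mathcal B_R-\post,\qquad K=F+\lambda H_T\succeq\kappa I,\\
\eps=\|B\|+\|S\|+\|\widehat F-F\|+\|\widehat H_T-H_T\| .
\end{gather*}
Both $\Omega$ and $\eps$ are bounded by a constant, and Eq.~\eqref{eq:u} gives $\kappa\|u\|\le\|Ku\|\le C\eps$. Writing $\eta_t=\post\psi_t$, we have
\begin{align*}
\nabla f(v)&=\frac1n\sum_{t=1}^n\Big[\mu(\eta_t+v\psi_t)-\phi(x_t)+\frac\lambda T\,\mu\Big(\frac{\eta_t+v\psi_t}{T}\Big)-\frac\lambda T\,\mu\Big(\frac{\eta_t-B\psi_t}{T}\Big)\Big]\psi_t^\top\\
&=-S+\widehat Fv+\lambda\widehat H_T(v+B)+O\big(\|v\|^2+\|B\|^2\big)\\
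&=K(v-u)+O\big(\|v\|^2+\eps^2\big).
\end{align*}
The second line is Eq.~\eqref{eq:taylor} at $\eta_t$ and at $\eta_t/T$. The third follows from Eq.~\eqref{eq:u}, since removing the hats costs $O(\eps\|v\|+\eps\|B\|)$. So Lemma~\ref{lem:linear} applies to every sample with the same $r,\kappa,L$, and
\[
\big|\|h\|^2-\|u\|^2\big|\le\|h-u\|\,\big(\|h\|+\|u\|\big)\le C\eps^3 .
\]
Since $\E\|u\|^2=\rho(\lambda,T)$, it remains to bound $\E\eps^3$. Each entry of $S$, $\widehat F-F$ and $\widehat H_T-H_T$ is an average $\overline Y$ of $n$ independent, centered, bounded variables. When $(n\overline Y)^4$ is expanded, at most $3n^2$ terms have nonzero mean. Thus $\E|\overline Y|^3\le(\E\overline Y^4)^{3/4}\le Cn^{-3/2}$, and so $\E\eps^3\le C(n^{-3/2}+\|B\|^3)$.

\medskip
\emph{(b) The extremes.}
The values $\rho(0,T)=a$ and $\lim_{\lambda\to\infty}\rho(\lambda,T)=\|B\|^2$ were found in Section~\ref{sec:u}. Both are limits of $\rho(\lambda,1)$, so the right side of Eq.~\eqref{eq:compare} equals $\inf_{\lambda>0}\rho(\lambda,1)$. The inequality now follows from the continuity of $\rho$ in $T$. By Eq.~\eqref{eq:kd}, $\partial_\lambda\rho(\lambda,1)=2(\lambda\|B\|^2-a)/(1+\lambda)^3$, so for $B\ne0$ the infimum is attained at $\lambda_*=a/\|B\|^2$.

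\medskip
\emph{(c) Strictness.}
Let $c=\tr(F^{-1}DF^{-1})/\tr(F^{-1})$, so that $\E\langle z,F^{-1}Dz\rangle=ca$, and define
\[
q(B)=\langle B,F^{-1}(D-cF)B\rangle,\qquad Z=\{B:q(B)=0\}.
\]
The symmetric operator $D-cF$ is nonzero by hypothesis, so it has an eigenvector $e$ with eigenvalue $\xi\ne0$. Then $q(e)=\xi\langle e,F^{-1}e\rangle\ne0$. Thus $Z$ is the zero set of a nonzero quadratic form, and hence a closed Lebesgue-null cone.

Let $B\notin Z$, which implies $B\ne0$, and take $\lambda=\lambda_*$, so that $a=\lambda\|B\|^2$. Differentiating Eq.~\eqref{eq:u} at $T=1$ gives $(1+\lambda)F\,\partial_Tu=-\lambda D(u+B)$. By Eq.~\eqref{eq:kd}, $u+B=(z+B)/(1+\lambda)$. Since $z$ is bounded and centered,
\begin{align*}
\partial_T\rho(\lambda,1)=2\,\E\langle u,\partial_Tu\rangle
&=\frac{2\lambda}{(1+\lambda)^3}\,\E\big\langle\lambda B-z,\ F^{-1}D(z+B)\big\rangle\\
&=\frac{2\lambda}{(1+\lambda)^3}\Big(\lambda\langle B,F^{-1}DB\rangle-ca\Big)
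=\frac{2\lambda^2}{(1+\lambda)^3}\,q(B)\ne0 .
\end{align*}
So some $T\ne1$ near $1$ has $\rho(\lambda_*,T)<\rho(\lambda_*,1)$. By (b), $\rho(\lambda_*,1)$ is the right side of Eq.~\eqref{eq:compare}.
\end{proof}

The proof is now complete. The two comments that follow concern only its scope.

\begin{remark}[The interiority condition]
\label{rem:interior}
Suppose the original condition is read as saying that the \emph{estimator} is interior. Then $\nabla f(h)=0$, so Eq.~\eqref{eq:opt} holds with $r=1$. That was the only use of the interior ball, and the proof goes through unchanged.

Suppose instead that it refers to the minimizer of the \emph{population} objective. By compactness and identifiability, that point tends to the target as $B\to0$. If it keeps a fixed distance from the boundary, the target is therefore interior, which is our assumption. If the target is allowed on the boundary, the expansion itself can fail. To see this, take $V=\{0,1\}$, $\phi(y)=y$, $\psi=1$, $\lambda=T=1$, $\post=R$ and $B=n^{-1/2}$. The population minimizer lies strictly between the teacher and the target, so it is interior for each $n$. The estimator is obtained by clipping to $[-R,R]$ the minimizer over $[-2R,2R]$, to which our proof applies. Its risk is thus at most $\rho-\E[\max(u,0)^2]+O(n^{-3/2})$. The subtracted term has order $1/n$, because $\sqrt n\,u$ has a non-degenerate Gaussian limit.
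\end{remark}

\head{Dependence within documents.}
\citet{daras2026} also extend their theorem to $n=n_1l$ tokens that form $n_1$ independent documents of fixed length $l$, each generated autoregressively by the target. The quantities $G$, $F$ and $H_T$ are then averaged over positions. Our proof covers this case, because it uses independence only twice. First, the summands of $S$ are now martingale differences, so $\E S=0$ and $\Cov S=F/n$ still hold exactly. Second, grouping by document makes each $\overline Y$ an average of $n_1$ independent, centered, bounded variables. Theorem~\ref{thm:main} therefore holds with the same $\rho$ and with remainder $C(n_1^{-3/2}+\|B\|^3)$.

\end{document}
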